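# Path-dependent Hamilton–Jacobi equations: The exact trade-off between the path norm and the gradient growth in uniqueness theorems for viscosity solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous viscosity solutions of first-order path-dependent Hamilton–Jacobi equations. Solutions are defined via a dense family of compact equi-Lipschitz sets of paths, closed under continuation with speed at most one. Gomoyunov proved uniqueness for continuous Hamiltonians that are Lipschitz in the path with respect to the supremum norm, with a constant of order $1+\|s\|$, where $s$ is the gradient variable. We determine how far the norm can be strengthened and the growth increased within the Lebesgue, Hölder and Sobolev scales. Put $\theta=1+1/p$ for $L^p$, $\theta=1-\alpha$ for $C^\alpha$ ($0<\alpha<1$), and $\theta=1/p$ for $W^{1,p}$ ($p<\infty$). For a continuous non-decreasing $g\ge1$, a Lipschitz constant of order $(1+\|s\|)g(\|s\|)$ guarantees uniqueness for all continuous Hamiltonians if and only if $\int_1^\infty r^{-1}g(r)^{-1/\theta}\,dr=\infty$. For the $W^{1,\infty}$ seminorm, the constant $\kappa(1+\|s\|)$ guarantees uniqueness if and only if $\kappa<1$. In the counterexamples, the Hamiltonian is convex and Lipschitz in $s$, the terminal functional is Lipschitz, and there is a continuum of solutions differing by functions of time only.

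*Keywords:* path-dependent Hamilton–Jacobi equation, coinvariant derivatives, viscosity solution, comparison principle, non-uniqueness

*2020 MSC:* 35R15, 35F21, 35D40

## 1. Introduction

This paper concerns the limits of the uniqueness theory for Hamilton–Jacobi equations with coinvariant derivatives. These are the dynamic programming equations of control problems and differential games with delay; see the survey [7]. We use viscosity solutions defined via families of compact sets, a notion that goes back to Soner [14] and Lukoyanov [10].

Uniqueness theorems for such equations rest on a Lipschitz condition for the Hamiltonian in the path variable. This condition has two ingredients: a norm on paths, and the growth of the Lipschitz constant in the gradient variable $s$. Lukoyanov [11] used the $L^2$ norm together with finitely many point values, and growth $1+\|s\|$. Gomoyunov [4, Theorem 3.7], building on a functional of Zhou [16], reached the supremum norm with the same growth. He also showed that the growth may be arbitrary if solutions are required to be Lipschitz along straight continuations of paths [4, Theorem 3.8]. The supremum norm and growth $1+\|s\|$ are likewise assumed in the theory of minimax solutions [5, 8] and in the equivalence theorem of [6].

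We show that the two ingredients can be traded against each other, and we find the exact rate. A seminorm is assigned an *order* $\theta>0$. Roughly, a perturbation of unit speed acting during the last $\delta$ units of time has size $\delta^\theta$. For a continuous non-decreasing $g\geq1$, the growth $(1+\|s\|)g(\|s\|)$ guarantees uniqueness for all continuous Hamiltonians exactly when
$$\int_1^\infty\frac{dr}{r\,g(r)^{1/\theta}}=\infty. \tag{1.1}$$
The $W^{1,\infty}$ seminorm formally has order zero, and for it the integral test is replaced by a critical constant. In particular, we obtain the following thresholds (Theorem 3.6).

| Norm or seminorm | Lipschitz constant | Uniqueness for the whole class iff |
|---|---|---|
| $L^p$, $1\le p<\infty$ | $L(1+\Vert s\Vert)\ln^\beta(e+\Vert s\Vert)$ | $\beta\le1+1/p$ |
| supremum | the same | $\beta\le1$ |
| $C^\alpha$, $0<\alpha<1$ | the same | $\beta\le1-\alpha$ |
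| $W^{1,p}$, $1\le p<\infty$ | the same | $\beta\le1/p$ |
| $W^{1,\infty}$ | $\kappa(1+\Vert s\Vert)$ | $\kappa<1$ |

Sufficiency holds for all families of compact sets allowed in [4, Theorem 3.7]. Necessity holds for those that are also closed under continuation, as in [4, Theorem 3.8]. We also show that the Lipschitz condition on solutions in the latter theorem cannot be replaced by any modulus $\omega$ with $\omega(\delta)/\delta\to\infty$ as $\delta\to0^+$.

The comparison proofs double the variables, but they penalize a smoothed difference of the *velocities* of the two paths. This gives access to norms stronger than the supremum norm. The counterexamples come from a control system that records numbers in increments of its own trajectory and adds them up along an infinite tree of time intervals. Since the tree has no leaves, an extra amount can enter the sum through a Cantor set of times without being detected by the equation. Related earlier work is discussed in Section 3.4.

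Section 2 contains the definitions, and Section 3 the results. The penalty functional is constructed in Section 4 and the examples in Section 5. The proofs are completed in Section 6.

## 2. Path-dependent Hamilton–Jacobi equation, viscosity solutions, and seminorms

Fix $n\in\mathbb N$, $T>0$, $h\ge0$, and let $C=C([-h,T],\mathbb R^n)$ carry the supremum norm $\|\cdot\|_\infty$. We write $x(\cdot\wedge t)$ for the path $x$ stopped at time $t$, and put $\|x\|_{\infty,t}=\|x(\cdot\wedge t)\|_\infty$. The closed ball of radius $R$ about $0\in\mathbb R^n$ is $B(R)$, and $r^+=\max\{r,0\}$.

Let $Z$ consist of the paths in $C$ that are Lipschitz on $[0,T]$, and $Z_0$ of those in $Z$ that vanish on $[-h,0]$. Let $\mathrm{Lip}(t,x)$ be the set of $z\in C$ that coincide with $x$ on $[-h,t]$ and are Lipschitz on $[t,T]$. Its subset with Lipschitz constant at most $1$ on $[t,T]$ is $\mathrm{Lip}_1(t,x)$.

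A functional $\varphi$ is *non-anticipative* if $\varphi(t,x)=\varphi(t,x(\cdot\wedge t))$. A continuous functional $\psi\colon[0,T]\times C\to\mathbb R$ is *$ci$-smooth* if there are continuous mappings $\partial_t\psi$ and $\nabla\psi$ on $[0,T)\times C$ such that
$$\psi(t+\delta,z)-\psi(t,x)=\partial_t\psi(t,x)\,\delta+\langle\nabla\psi(t,x),z(t+\delta)-x(t)\rangle+o(\delta)$$
as $\delta\to0^+$, for every $t<T$, $x\in C$ and $z\in\mathrm{Lip}(t,x)$. Given $H\colon[0,T]\times C\times\mathbb R^n\to\mathbb R$, we consider the equation
$$\partial_t\varphi(t,x)+H(t,x,\nabla\varphi(t,x))=0,\qquad (t,x)\in[0,T)\times C. \tag{2.1}$$

**Definition 2.1.** A non-empty compact set $D\subset C$ is *admissible* if $x(\cdot\wedge t)\in D$ for all $(t,x)\in[0,T]\times D$ and the paths in $D$ have a common Lipschitz constant $L_D$ on $[0,T]$. It is *closed under continuation* if $\mathrm{Lip}_1(t,x)\subset D$ for all $(t,x)\in[0,T)\times D$. An *admissible family* $\mathcal D$ is a family of admissible sets whose union is dense in $C$.

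By polygonal approximation, a compact set is closed under continuation as soon as it contains the straight continuations with velocity in $B(1)$. This is the condition used in [4]. For example, the sets of $k$-Lipschitz paths with $\|x(-h)\|\le k$, $k\in\mathbb N$, form an admissible family of sets closed under continuation.

**Definition 2.2** (see [4]). Let $D$ be admissible. A continuous non-anticipative functional $\varphi$ on $[0,T]\times D$ is a *viscosity $D$-subsolution* of (2.1) if
$$\partial_t\psi(t,x)+H(t,x,\nabla\psi(t,x))\ge0$$
whenever $\psi$ is $ci$-smooth and $\varphi-\psi$ attains its maximum over $[0,T]\times D$ at a point $(t,x)$ with $t<T$. A *$D$-supersolution* is defined with minima and the opposite inequality. A *$D$-solution* has both properties. A *$\mathcal D$-solution* is a continuous non-anticipative functional on $[0,T]\times C$ that restricts to a $D$-solution for every $D\in\mathcal D$.

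We say that *comparison holds on $D$* if every $D$-subsolution $\varphi_1$ and $D$-supersolution $\varphi_2$ with $\varphi_1(T,\cdot)\le\varphi_2(T,\cdot)$ satisfy $\varphi_1\le\varphi_2$ on $[0,T]\times D$.

**Definition 2.3.** Let $N=\{N_t\}_{t\in[0,T]}$ be seminorms on $Z$ such that $N_t(z)=0$ whenever $\|z\|_{\infty,t}=0$. We say that $N$ has *order* $\theta>0$ if there are $C_N>0$ and $q\ge2$ with the following two properties.

$(N.1)$ For all $z\in Z_0$, $t\in[0,T]$ and $\lambda>0$,
$$N_t(z)^q\le C_N\lambda^{1-\theta q}\int_0^te^{\lambda(t-\xi)}\|\dot z(\xi)\|^q\,d\xi.$$

$(N.2)$ For all $z\in Z$ and $0\le a<a+\tau\le t\le T$,
$$\Big\|\frac4\tau\int_a^{a+\tau/4}\big(z(\xi+3\tau/4)-z(\xi)\big)\,d\xi\Big\|\le C_N\tau^{1-\theta}N_t(z).$$

Only $(N.1)$ is used for comparison, and only $(N.2)$ for the counterexamples.

**Proposition 2.1.** *The following families have the stated orders.*

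(i) $\|z\|_{L^p(-h,t)}$, $1\le p\le\infty$, *has order* $1+1/p$. *For $p=\infty$ we mean* $\|z\|_{\infty,t}$.

(ii) *The Hölder seminorm on $[0,t]$ with exponent $\alpha\in(0,1)$ has order* $1-\alpha$.

(iii) $\|\dot z\|_{L^p(0,t)}$, $1\le p<\infty$, *has order* $1/p$.

*Proof.* Put $r=1$ in case (i) and $r=1/\theta$ in the other two cases. For $z\in Z_0$,
$$N_t(z)^r\le\int_0^t(t-\xi)^{\theta r-1}\|\dot z(\xi)\|^r\,d\xi.$$
This is Minkowski's integral inequality in case (i), Hölder's inequality in case (ii), and an identity in case (iii). With $q=2r$, the Cauchy–Schwarz inequality gives $(N.1)$, because $\theta q\ge2$ and
$$\int_0^\infty\xi^{\theta q-2}e^{-\lambda\xi}\,d\xi=\Gamma(\theta q-1)\lambda^{1-\theta q}.$$
The left-hand side of $(N.2)$ is at most $2(\tau/4)^{-1/p}N_t(z)$, $\tau^\alpha N_t(z)$ and $\tau^{1-1/p}N_t(z)$ in the three cases. ∎

Adding $\|z\|_{\infty,t}$ to the seminorms in (ii) and (iii) preserves their orders, since they dominate it on $Z_0$.

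## 3. Main results

Throughout, $g\colon[0,\infty)\to[1,\infty)$ is continuous and non-decreasing, and
$$\Delta H(t,x,y,s)=|H(t,x,s)-H(t,y,s)|.$$

### 3.1. Local results

For an admissible set $D$, consider the following assumptions. The inequalities are required for all $t\in[0,T]$, $x,y\in D$ and $s\in\mathbb R^n$, with some $L\ge0$ depending on $D$.

$(A)$ The Hamiltonian $H$ is continuous on $[0,T]\times D\times\mathbb R^n$.

$(A_{N,g})$ $\quad\Delta H(t,x,y,s)\le L(1+\|s\|)\big(\|x-y\|_{\infty,t}+g(\|s\|)N_t(x-y)\big)$.

$(A_\kappa)$ $\quad\Delta H(t,x,y,s)\le(1+\|s\|)\big(L\|x-y\|_{\infty,t}+\kappa\|\dot x-\dot y\|_{L^\infty(0,t)}\big)$.

Each of the last two makes $H$ non-anticipative on $D$.

**Theorem 3.1.** *Let $D$ be admissible, let $N$ have order $\theta$, and let $g$ satisfy (1.1). If $H$ satisfies $(A)$ and $(A_{N,g})$, then comparison holds on $D$.*

**Theorem 3.2.** *Let $D$ be admissible and $0\le\kappa<1$. If $H$ satisfies $(A)$ and $(A_\kappa)$, then comparison holds on $D$.*

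### 3.2. Non-uniqueness results

We call $H$ a *regular Hamiltonian with non-uniqueness* if it has the following two properties.

$(E.1)$ It is non-anticipative, and it is Lipschitz on $[0,T]\times C\times B(R)$ for every $R>0$. Moreover, $H(t,x,\cdot)$ is convex, $1$-Lipschitz and zero at the origin.

$(E.2)$ There are a bounded continuous non-anticipative functional $\varphi$ on $[0,T]\times C$, with $\varphi(T,\cdot)$ Lipschitz on $C$, and a Lipschitz function $\mu$ with $\mu(0)>\mu(T)=0$, such that all the functionals
$$\varphi_\vartheta(t,x)=\varphi(t,x)+\vartheta\mu(t),\qquad\vartheta\in[0,1],$$
are $D$-solutions of (2.1) for every admissible $D$ closed under continuation.

The next three theorems hold for all $n$, $T$ and $h$.

**Theorem 3.3.** *Let $N$ have order $\theta$, and suppose that the integral in (1.1) converges. Then there is a regular Hamiltonian with non-uniqueness such that*
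$$\Delta H(t,x,y,s)\le\|s\|\,g(\|s\|)\,N_t(x-y)\qquad\forall t\in[0,T],\ x,y\in Z,\ s\in\mathbb R^n.$$

**Theorem 3.4.** *There is a regular Hamiltonian with non-uniqueness such that*
$$\Delta H(t,x,y,s)\le\|s\|\,\|\dot x-\dot y\|_{L^\infty(0,t)}\qquad\forall t\in[0,T],\ x,y\in Z,\ s\in\mathbb R^n.$$

**Theorem 3.5.** *Let $\omega\colon(0,T]\to(0,\infty)$ be non-decreasing, with $\omega(\delta)/\delta\to\infty$ as $\delta\to0^+$. Then there are a regular Hamiltonian with non-uniqueness and a number $M$ such that the solutions in $(E.2)$ satisfy*
$$|\varphi_\vartheta(t+\delta,z)-\varphi_\vartheta(t,x)|\le M\omega(\delta) \tag{3.1}$$
*for all $\vartheta\in[0,1]$, $0\le t<t+\delta\le T$, $x\in C$ and $z\in\mathrm{Lip}_1(t,x)$.*

Under $(E.1)$, solutions satisfying (3.1) with $\omega(\delta)=\delta$ are determined by their terminal values [4, Theorem 3.8]. Theorem 3.5 shows that the Lipschitz modulus in that result is optimal.

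### 3.3. Global results

**Theorem 3.6.** *Let $\mathcal D$ be an admissible family of sets closed under continuation. Say that an assumption guarantees uniqueness if, for every $H$ satisfying it together with $(A)$ on each $D\in\mathcal D$, any two $\mathcal D$-solutions of (2.1) that agree at $t=T$ coincide.*

(i) *If $N$ has order $\theta$, then $(A_{N,g})$ guarantees uniqueness if and only if (1.1) holds.*

(ii) *For $\kappa\geq0$, assumption $(A_\kappa)$ guarantees uniqueness if and only if $\kappa<1$.*

*The "if" parts hold for every admissible family.*

Indeed, Theorems 3.1 and 3.2 give equality of the two solutions on each $[0,T]\times D$, and hence everywhere by density and continuity. The "only if" parts follow from Theorems 3.3 and 3.4. The table in the introduction is obtained from Proposition 2.1 with $g(r)=\ln^\beta(e+r)$, $\beta\geq0$.

### 3.4. Remarks

**Remark 3.1.** The comparison theorem [4, Theorem 3.1] is the case $\kappa=0$ of Theorem 3.2. Our results also cover singular memory terms. For instance, let $0<\alpha<1$ and, for $x\in Z$, put
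$$H(t,x,s)=\|s\|+\Big\langle s,\int_0^t(t-\xi)^{-\alpha}\dot x(\xi)\,d\xi\Big\rangle.$$
On every admissible set, this Hamiltonian satisfies $(A)$ and $(A_{N,g})$ with $g=1$ and $N_t(z)=\|\dot z\|_{L^p(0,t)}$, $p>1/(1-\alpha)$. It is not Lipschitz in the supremum norm on any admissible set closed under continuation: a unit-speed ray started at $t-\delta$ changes the stopped path by $\delta$ and the integral by $\delta^{1-\alpha}/(1-\alpha)$.

**Remark 3.2.** For $\theta=1$, condition (1.1) is the classical Osgood condition for non-explosion of $\dot r=rg(r)$. For general $\theta$, integrals of this form are known from Volterra equations with kernel $t^{\theta-1}$, where they govern uniqueness (Gripenberg [9]) and blow-up (Mydlarczyk [13]). This analogy suggests (1.1), but those results are not used below. The idea of choosing the gradient by feedback from a Lyapunov–Krasovskii functional comes from the theory of minimax solutions [7, 8].

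**Remark 3.3.** Several non-uniqueness phenomena are known in finite dimensions. Crandall and Lions [3] obtained distinct continuous solutions of a transport equation with a non-Lipschitz coefficient from the flows of Beck [1]. The interplay between regularity of solutions and structure conditions on the Hamiltonian was studied in [2]. Misztela [12] gave a locally Lipschitz convex Hamiltonian with two lower semicontinuous solutions. Like his, our Hamiltonians vanish below a gradient threshold that tends to infinity near a singular set. Tran and Yu [15] constructed a single continuous function solving $H(Du)=c$ for a whole interval of constants $c$. These works do not involve a norm on paths.

**Remark 3.4.** Theorem 3.6 concerns classes of Hamiltonians. An individual equation outside these classes may still have a unique solution. Theorems 3.1 and 3.2 make no assertion about existence.

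## 4. Penalty functional

In this section, $D$ is admissible, and $H$ satisfies $(A)$ and is non-anticipative on $D$. Put $\ell=2L_D+1$ and
$$U=\{u\in Z_0:\ \|\dot u(t)\|\le\ell\text{ for a.e. }t\}.$$
This set is compact in $C$. A *potential* is a non-negative function $\Psi\in C^1([0,T]\times\mathbb R^n)$ with $\Psi(t,0)=0$. Its partial derivatives are denoted by $\Psi_t$ and $\Psi_w$. Given a potential, we construct the penalty in three steps.

*Step 1. A smoothed velocity.* For $m>0$ and $(t,x)\in[0,T]\times C$, put
$$F_m(t,x)=m\Big(x(t)-e^{-mt}x(0)-m\int_0^te^{-m(t-\xi)}x(\xi)\,d\xi\Big).$$
The function $t\mapsto F_m(t,x)-mx(t)$ has derivative $-mF_m(t,x)$. Hence $F_m$ is componentwise $ci$-smooth, with
$$\partial_tF_m=-mF_m,\qquad\nabla F_m=m\,\mathrm{Id}. \tag{4.1}$$
For $x\in Z$, integration by parts gives $F_m(t,x)=m\int_0^te^{-m(t-\xi)}\dot x(\xi)\,d\xi$. Therefore, for $x,y\in D$ and $z=x-y$, the path $u\in Z_0$ with $\dot u=F_m(\cdot,z)$ belongs to $U$. Moreover, $z(t)-z(0)-u(t)=F_m(t,z)/m$ on $[0,T]$, so
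$$\|x-y-u\|_\infty\le\|x-y\|_{\infty,0}+\ell/m. \tag{4.2}$$

*Step 2. An integral with two upper limits.* On $[0,T]\times D\times D$, define
$$E_m(t,x,y)=\langle s,w\rangle-H(t,x,s)+H(t,y,s),\qquad w=F_m(t,x-y),\quad s=\Psi_w(t,w).$$
This function is continuous, non-anticipative in $(x,y)$, and zero when $x=y$. By Tietze's theorem, it has a bounded continuous extension $\widetilde E$ to $[0,T]\times C\times C$. For $\xi\in[-1,T]$, put
$$E(\xi,x,y)=\widetilde E\big(\xi^+,x(\cdot\wedge\xi^+),y(\cdot\wedge\xi^+)\big).$$
This still extends $E_m$, because $D$ is closed under stopping.

Let $\eta\in(0,1]$. Take a non-decreasing $\chi\in C^1(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$, and put
$$G(t,x,\tau,y)=\int_{-\eta}^T\chi(t-\xi)\chi(\tau-\xi)E(\xi,x,y)\,d\xi.$$
For fixed paths, $G$ is continuously differentiable in $(t,\tau)$. Only $\xi\le\min\{t,\tau\}$ contributes to $G$ and to these derivatives. Thus $G$ is $ci$-smooth in each of the pairs $(t,x)$ and $(\tau,y)$, with zero gradients. At $\tau=t$,
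$$(\partial_t+\partial_\tau)G=\int_{t-\eta}^t(\chi^2)'(t-\xi)E(\xi,x,y)\,d\xi,$$
which is an average of $E$ over $[t-\eta,t]$. Consequently, as $\eta\to0^+$,
$$(\partial_t+\partial_\tau)G(t,x,t,y)\to E_m(t,x,y),\qquad G(T,x,T,y)\to\int_0^TE_m(\xi,x,y)\,d\xi, \tag{4.3}$$
uniformly in $t\in[0,T)$ and $x,y\in D$.

*Step 3. The penalty.* For $\varepsilon_0,\delta>0$ and $M\ge0$, put
$$V(t,x,\tau,y)=\varepsilon_0(T-t)+\frac{(t-\tau)^2}\delta+M\|x-y\|_{\infty,0}+\frac{\Psi(t,w)}m+G(t,x,\tau,y),$$
where now $w=F_m(t,x)-F_m(\tau,y)$. This functional is $ci$-smooth in each pair of variables. With $s=\Psi_w(t,w)$, formula (4.1) gives
$$\nabla_xV=-\nabla_yV=s,\qquad(\partial_t+\partial_\tau)V=-\varepsilon_0+\frac{\Psi_t(t,w)}m-\langle s,w\rangle+(\partial_t+\partial_\tau)G. \tag{4.4}$$

**Proposition 4.1.** *Let $\varphi_1$ be a $D$-subsolution and $\varphi_2$ a $D$-supersolution. Fix a potential, numbers $M\ge0$ and $\varepsilon>0$, and a point $(t_0,x_0)\in[0,T]\times D$. For every sufficiently large $m$, there are $x,y\in D$ such that*
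$$(\varphi_1-\varphi_2)(t_0,x_0)\le\varphi_1(T,x)-\varphi_2(T,y)-M\|x-y\|_{\infty,0}-\int_0^TE_m(t,x,y)\,dt+\varepsilon.$$

*Proof.* Put $\varepsilon_0=\varepsilon/(2T)$. Let $m$ be so large that $|\Psi_t|\le m\varepsilon_0/3$ on $[0,T]\times B(\ell)$. Choose $\eta$ so that the errors in the two limits (4.3) are at most $\varepsilon_0/3$ and $\varepsilon/2$, respectively.

For each $\delta$, take a maximum point of
$$\varphi_1(t,x)-\varphi_2(\tau,y)-V(t,x,\tau,y)$$
on $([0,T]\times D)^2$. Evaluation at $(t_0,x_0,t_0,x_0)$ shows that the maximum is at least $(\varphi_1-\varphi_2)(t_0,x_0)-\varepsilon/2$. In particular, $(t-\tau)^2/\delta$ stays bounded at the maximum points. Along a sequence $\delta\to0^+$, these points converge to some $(\bar t,\bar x,\bar t,\bar y)$.

Suppose that $\bar t<T$. Far enough along the sequence, we may test $\varphi_1$ with $V(\cdot,\cdot,\tau,y)$ and $\varphi_2$ with $-V(t,x,\cdot,\cdot)$. Subtracting the two inequalities yields
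$$0\le(\partial_t+\partial_\tau)V+H(t,x,s)-H(\tau,y,s).$$
By (4.4) and $(A)$, passage to the limit gives
$$0\le-\varepsilon_0+\varepsilon_0/3-E_m(\bar t,\bar x,\bar y)+(\partial_t+\partial_\tau)G(\bar t,\bar x,\bar t,\bar y)\le-\varepsilon_0/3,$$
a contradiction. Thus $\bar t=T$. Dropping the first, second and fourth terms of $V$, which are non-negative, we obtain in the limit
$$(\varphi_1-\varphi_2)(t_0,x_0)-\varepsilon/2\le\varphi_1(T,\bar x)-\varphi_2(T,\bar y)-M\|\bar x-\bar y\|_{\infty,0}-G(T,\bar x,T,\bar y).$$
The choice of $\eta$ completes the proof. ∎

This reduces comparison to an integral inequality that involves no solutions.

**Theorem 4.1.** *Suppose that for all $R,\varepsilon>0$ there are a potential $\Psi$ and a number $M\ge0$ such that*
$$\int_0^T\Big(\langle s(t),\dot u(t)\rangle-\Delta H(t,x,y,s(t))\Big)dt\ge R\|u\|_\infty-\varepsilon-M\|x-y-u\|_\infty \tag{4.5}$$
*for all $x,y\in D$ and $u\in U$, where $s(t)=\Psi_w(t,\dot u(t))$. Then comparison holds on $D$.*

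*Proof.* Let $\varphi_1$ and $\varphi_2$ be a $D$-subsolution and a $D$-supersolution ordered at $t=T$, and let $\varepsilon>0$. By uniform continuity, there is $R>0$ such that
$$\varphi_1(T,x)-\varphi_2(T,y)\le\varepsilon+R\|x-y\|_\infty\qquad\forall x,y\in D.$$
Take $\Psi$ and $M$ from (4.5), and apply Proposition 4.1 with $M+R$ in place of $M$. For the resulting $x,y$, use (4.5) with the path $u$ from Step 1. By (4.2),
$$(\varphi_1-\varphi_2)(t_0,x_0)\le3\varepsilon+(M+R)\big(\|x-y-u\|_\infty-\|x-y\|_{\infty,0}\big)\le3\varepsilon+(M+R)\ell/m.$$
Let $m\to\infty$, and then $\varepsilon\to0^+$. ∎

The path $y+u$ need not belong to $D$, and $x-y-u$ need not be small in a strong norm. The next lemma handles both difficulties.

**Lemma 4.1.** *Let $\mathcal A\subset[0,T]\times\mathbb R^n\times U$ be compact, and let $\Omega\colon\mathcal A\to[0,\infty)$ be lower semicontinuous. Suppose that $\Delta H(t,x,y,s)\le\Omega(t,s,x-y)$ whenever $x,y\in D$ and $(t,s,x-y)\in\mathcal A$. Then for each $\varepsilon>0$ there is $M>0$ such that*
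$$\Delta H(t,x,y,s)\le\Omega(t,s,u)+\varepsilon+M\|x-y-u\|_\infty\qquad\forall(t,s,u)\in\mathcal A,\ x,y\in D.$$

*Proof.* The subset of $\mathcal A\times D\times D$ on which $\Delta H\ge\Omega+\varepsilon$ is compact. By assumption, $\|x-y-u\|_\infty$ does not vanish there, so it is bounded away from zero. Since $\Delta H$ is bounded there, every large $M$ works. ∎

## 5. Construction of the examples

Let sequences $d_k\in\mathbb N$, $\tau_k>0$, $\Lambda_k>0$ and $\rho_k\in(0,1/4]$, $k\ge0$, be given. Put
$$\nu_0=1,\qquad\nu_{k+1}=d_k\nu_k,\qquad\epsilon_k=2^{-k-1},\qquad c_k=\epsilon_k\Lambda_k,$$
and assume that
$$\nu_k\to\infty,\qquad c_k\to\infty,\qquad\sum_{k\ge0}\nu_k\tau_k<T,\qquad b_0:=\tfrac14\inf_{k\ge0}\nu_k\Lambda_k\tau_k>0. \tag{5.1}$$
Define $b_{k+1}=(1-\epsilon_k)b_k/d_k$. Then $\nu_kb_k$ decreases to a limit $b_*>0$. In particular, $b_k\to0$ and
$$b_k/\Lambda_k\le\tau_k/4. \tag{5.2}$$
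The construction has four steps. It uses only the first coordinates $x_1$ and $s_1$ of $x$ and $s$.

*Step 1. A tree of time intervals.* Put $a_k=\big(T-\sum_{j<k}\nu_j\tau_j\big)/\nu_k$. Then $a_k=d_ka_{k+1}+\tau_k$ and $a_k\to0$.

All intervals in this step are closed on the left and open on the right. The *block* of level $0$ is $[0,T)$. A block $I$ of level $k$ has length $a_k$. We split it into $d_k$ consecutive blocks of level $k+1$, its *children*, followed by an interval $J_I$ of length $\tau_k$, its *slot*.

Let $K$ be the set of times in $[0,T)$ that lie in no slot. By (5.1), its Lebesgue measure $|K|$ is positive. Put
$$\mu(t)=b_*\,|K\cap[t,T]|/|K|.$$
This function is Lipschitz and constant on each slot, and $\mu(0)>\mu(T)=0$. Across a block of level $k$, it decreases by $b_*/\nu_k\le b_k$.

*Step 2. Recorded numbers.* Let $I$ have level $k$. Split $J_I$ into three consecutive half-open intervals $J_I^-$, $J_I^0$, $J_I^+$, the outer two of length $\rho_k\tau_k$. Define
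$$Y_I(x)=\frac1{\rho_k\tau_k}\Big(\int_{J_I^+}x_1(\xi)\,d\xi-\int_{J_I^-}x_1(\xi)\,d\xi\Big),\qquad\pi_k(r)=\min\{\Lambda_kr^+,b_k\}.$$
The number *recorded* in $I$ is $r_I(x)=\pi_k(Y_I(x))\in[0,b_k]$.

Let $\Sigma_I(x)$ be the sum of the numbers recorded in the children of $I$. It depends only on the path before $J_I$, and
$$0\le\frac{\Sigma_I(x)}{\Lambda_k-c_k}\le\frac{d_kb_{k+1}}{(1-\epsilon_k)\Lambda_k}=\frac{b_k}{\Lambda_k}. \tag{5.3}$$

*Step 3. The Hamiltonian.* Choose a Lipschitz function $\beta_I\ge0$ that vanishes outside $J_I^0$ and satisfies
$$\int\beta_I\,dt=1,\qquad\beta_I\le\frac1{(1-3\rho_k)\tau_k}\le\frac4{\tau_k}. \tag{5.4}$$
A trapezoid whose sloping parts have width $\rho_k\tau_k$ will do. For $t\in J_I$, put
$$f(t,x)=\frac{\beta_I(t)\Sigma_I(x)}{\Lambda_k-c_k},\qquad H(t,x,s)=f(t,x)(s_1-c_k)^+. \tag{5.5}$$
For $t\in K\cup\{T\}$, put $H=0$.

By (5.2)–(5.4), $0\le f\le1$. Since $c_k\to\infty$, only finitely many blocks contribute to $H$ when $s\in B(R)$. Each contributes a Lipschitz function on $[0,T]\times C\times B(R)$. Thus $(E.1)$ holds.

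*Step 4. The solution.* Let $e_I$ be the right endpoint of $I$. For $t$ in the closure of $J_I$, put
$$m_I(t,x)=\int_t^{e_I}f(\xi,x)\,d\xi,\qquad\phi_I(t,x)=\max_{0\le r\le m_I(t,x)}\Big(\pi_k\big(Y_I(x(\cdot\wedge t))+r\big)-c_kr\Big). \tag{5.6}$$
The functional $\phi_I$ is continuous and non-anticipative, with values in $[0,b_k]$. At the left endpoint of $J_I$, we have $Y_I(x(\cdot\wedge t))=0$, and by (5.3) the maximized expression equals $(\Lambda_k-c_k)r$. Therefore
$$\phi_I=\Sigma_I\ \text{ at the left endpoint of }J_I,\qquad\phi_I=r_I\ \text{ at }e_I. \tag{5.7}$$

Put $P_{[0,T)}=0$. For a child $I'$ of $I$, let $P_{I'}(x)$ be $P_I(x)$ plus the numbers recorded in the children of $I$ that precede $I'$. Then $P_I$ depends only on the path before $I$, and
$$0\le P_{I'}-P_I\le(d_k-1)b_{k+1}\le b_k-b_{k+1}. \tag{5.8}$$
Every $t\in K$ lies in a unique block $I^k(t)$ of each level $k$. Define
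$$\varphi(t,x)=\begin{cases}P_I(x)+\phi_I(t,x),&t\in J_I,\\ \lim_{k\to\infty}P_{I^k(t)}(x),&t\in K,\\ r_{[0,T)}(x),&t=T.\end{cases}$$
The limit exists by (5.8). The same estimate shows that, for every block $I$ of level $k$,
$$P_I(x)\le\varphi(t,x)\le P_I(x)+b_k\qquad\forall t\in I. \tag{5.9}$$
Thus $\varphi$ is bounded and non-anticipative, and $\varphi(T,\cdot)$ is Lipschitz.

**Proposition 5.1.** *The functional $\varphi$ is continuous on $[0,T]\times C$, and $\varphi(e_I,x)=P_I(x)+r_I(x)$ for every block $I$.*

*Proof.* Fix $k$. Let $\varphi^k(t,x)=P_I(x)+r_I(x(\cdot\wedge t))$ when $t$ lies in a block $I$ of level $k$, and let $\varphi^k=\varphi$ at all other times.

We claim that $\varphi^k$ is continuous on $I\times C$ for each block $I$ of level at most $k$, equals $P_I$ at the left endpoint, and extends continuously to $e_I$ with value $P_I+r_I$. This is clear at level $k$. It passes from children to their parent by (5.7) and the definition of $P_{I'}$.

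At level $0$, the claim says that $\varphi^k$ is continuous on $[0,T]\times C$. By (5.9), $|\varphi-\varphi^k|\le b_k\to0$, so $\varphi$ is continuous. The formula at $e_I$ follows from (5.7). ∎

**Theorem 5.1.** *Under (5.1), formula (5.5) defines a regular Hamiltonian with non-uniqueness, with $\varphi$ and $\mu$ as above.*

*Proof.* It remains to verify the viscosity inequalities for $\varphi_\vartheta=\varphi+\vartheta\mu$. Let $D$ be admissible and closed under continuation. Let $\psi$ be a test functional at $(t,x)\in[0,T)\times D$, and put $s_0=\partial_t\psi(t,x)$, $s=\nabla\psi(t,x)$. At a maximum of $\varphi_\vartheta-\psi$,
$$\varphi_\vartheta(t+\delta,z)-\varphi_\vartheta(t,x)\le s_0\delta+\langle s,z(t+\delta)-x(t)\rangle+o(\delta)\qquad\forall z\in\mathrm{Lip}_1(t,x). \tag{5.10}$$
At a minimum, the opposite inequality holds. In the continuations below, only the first coordinate moves.

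*Case 1: $t\in J_I^-\cup J_I^+$.* Here $H(t,x,s)=0$. Along $z=x(\cdot\wedge t)$, the value $\varphi_\vartheta(t+\delta,z)$ is constant for small $\delta$. Hence $s_0\ge0$ at a maximum and $s_0\le0$ at a minimum.

*Case 2: $t\in J_I^0$, where $I$ has level $k$.* For $v\in[0,1]$, continue $x$ with velocity $vf(\cdot,x)$ until $e_I$, and then stop. Call this path $z^v$.

Put $m=m_I(t,x)$ and $j=\int_t^{t+\delta}f(\xi,x)\,d\xi$. For small $\delta$,
$$Y_I\big(z^v(\cdot\wedge(t+\delta))\big)=Y_I(x(\cdot\wedge t))+vj,\qquad m_I(t+\delta,z^v)=m-j.$$
Shifting the variable in (5.6), we obtain
$$\phi_I(t+\delta,z^v)=c_kvj+\max_{vj\le r\le m-(1-v)j}\Big(\pi_k\big(Y_I(x(\cdot\wedge t))+r\big)-c_kr\Big).$$
The interval of maximization lies in $[0,m]$ and contains $vm$. Consequently,
$$\varphi_\vartheta(t+\delta,z^v)-\varphi_\vartheta(t,x)\le c_kvj,$$
with equality if $vm$ is a maximizer in (5.6).

Note that $j=f(t,x)\delta+o(\delta)$. At a minimum, it follows that $s_0+vf(t,x)(s_1-c_k)\le0$ for all $v\in[0,1]$. At a maximum, the opposite inequality holds for some $v\in[0,1]$. Since $H(t,x,s)=\max_{v\in[0,1]}vf(t,x)(s_1-c_k)$, both viscosity inequalities follow.

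*Case 3: $t\in K$.* Again $H(t,x,s)=0$. Write $I^k=I^k(t)$ and $e_k=e_{I^k}$, so that $e_k>t$ and $e_k\to t$. Put
$$Q_k=\varphi(t,x)-P_{I^k}(x)+\vartheta\big(\mu(t)-\mu(e_k)\big).$$
By Proposition 5.1, for every continuation $z$,
$$\varphi_\vartheta(e_k,z)-\varphi_\vartheta(t,x)=r_{I^k}(z)-Q_k. \tag{5.11}$$

The difference $Q_k-Q_{k+1}$ is a sum over the $d_k-1$ children of $I^k$ other than $I^{k+1}$. An earlier child contributes its recorded number, and a later child contributes $\vartheta b_*/\nu_{k+1}$. Each contribution lies in $[0,b_{k+1}]$. Since $Q_k\to0$,
$$0\le Q_k\le\sum_{j\ge k}(d_j-1)b_{j+1}=b_k-\sum_{j\ge k}\epsilon_jb_j. \tag{5.12}$$

All the slots $J_{I^k}$ lie to the right of $t$. At a minimum, take $z=x(\cdot\wedge t)$. Then $r_{I^k}(z)=0$, so (5.11) is non-positive. The reverse of (5.10), with $\delta=e_k-t$, gives $s_0\le0$.

At a maximum, take the continuation with
$$\dot z_1=\sum_{j\ge0}\frac{b_j}{\Lambda_j}\beta_{I^j}.$$
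The slots are disjoint, so $z\in\mathrm{Lip}_1(t,x)$ by (5.2) and (5.4). Moreover, $r_{I^k}(z)=b_k$ and $z_1(e_k)-x_1(t)=\sum_{j\ge k}b_j/\Lambda_j$. For large $k$, we have $c_j\ge s_1$ for all $j\ge k$. Hence (5.11) and (5.12) give
$$\varphi_\vartheta(e_k,z)-\varphi_\vartheta(t,x)\ge\sum_{j\ge k}c_j\frac{b_j}{\Lambda_j}\ge\langle s,z(e_k)-x(t)\rangle.$$
Now (5.10) yields $s_0\ge0$. ∎

## 6. Proofs

*Proof of Theorem 3.1.* Fix $R,\varepsilon>0$. We verify (4.5) in three steps.

*Step 1. Choice of the potential.* Take $q$ and $C_N$ from $(N.1)$. Choose $A>0$ and $W_0\ge1$ such that
$$L\big(qA^{-1}+C_N^{1/q}A^{-\theta}\big)\le\tfrac12,\qquad(R+1)T^{1-1/q}W_0^{-1/q}\le\tfrac12\min\{1,\varepsilon\}. \tag{6.1}$$
By (1.1), the relation
$$\int_{W_0}^{W(t)}\frac{dr}{r\,g(\ell^{q-1}r)^{1/\theta}}=2A(T-t)$$
defines a decreasing $C^1$ function $W\ge W_0$ on all of $[0,T]$. It satisfies
$$\dot W=-2\lambda W,\qquad\lambda(t):=A\,g\big(\ell^{q-1}W(t)\big)^{1/\theta}.$$
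The function $\lambda$ is continuous, non-increasing and at least $A$. We take $\Psi(t,w)=W(t)\|w\|^q/q$.

*Step 2. Estimate of the Hamiltonian.* For $u\in U$, put
$$S(t,u)=\Big(\lambda(t)\int_0^te^{\lambda(t)(t-\xi)}\|\dot u(\xi)\|^q\,d\xi\Big)^{1/q}.$$
This function is continuous in $t$, uniformly in $u$. Uniform convergence in $U$ implies weak convergence of the derivatives in $L^q$. Hence $S$ is lower semicontinuous on $[0,T]\times U$. By Hölder's inequality and $(N.1)$,
$$\|u\|_{\infty,t}\le q\lambda(t)^{-1}S(t,u),\qquad N_t(u)\le C_N^{1/q}\lambda(t)^{-\theta}S(t,u).$$

Let $\mathcal A$ be the set of $(t,s,u)\in[0,T]\times\mathbb R^n\times U$ with $\|s\|\le\ell^{q-1}W(t)$. On this set, $g(\|s\|)\le(\lambda(t)/A)^\theta$. By $(A_{N,g})$ and (6.1), Lemma 4.1 applies with $\Omega=\frac12(1+\|s\|)S(t,u)$. Thus, for some $M$,
$$\Delta H(t,x,y,s)\le\tfrac12(1+\|s\|)S(t,u)+\frac\varepsilon{2T}+\frac MT\|x-y-u\|_\infty \tag{6.2}$$
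for all $(t,s,u)\in\mathcal A$ and $x,y\in D$.

*Step 3. A weighted inequality.* Fix $u\in U$, and put $X=\big(\int_0^TW\|\dot u\|^q\,dt\big)^{1/q}$. Since $\lambda$ is non-increasing,
$$W(t)e^{\lambda(t)(t-\xi)}\le W(\xi)\exp\Big(-\int_\xi^t\lambda\Big)\qquad\text{for }\xi\le t.$$
Also, $\int_\xi^T\lambda(t)\exp\big(-\int_\xi^t\lambda\big)\,dt\le1$. Fubini's theorem therefore gives
$$\int_0^TW(t)S(t,u)^q\,dt\le X^q.$$

For $s(t)=\Psi_w(t,\dot u(t))$, we have $\|s(t)\|=W(t)\|\dot u(t)\|^{q-1}$. So (6.2) applies for a.e. $t$, and $\int_0^T\langle s,\dot u\rangle\,dt=X^q$. By Hölder's inequality,
$$\int_0^T\|s(t)\|S(t,u)\,dt\le X^q,\qquad\max\Big\{\|u\|_\infty,\int_0^TS(t,u)\,dt\Big\}\le T^{1-1/q}W_0^{-1/q}X.$$
Using (6.1) and $X\le1+X^q$, we get
$$R\|u\|_\infty+\frac12\int_0^T(1+\|s(t)\|)S(t,u)\,dt\le X^q+\frac\varepsilon2.$$
Together with (6.2), this is (4.5). Theorem 4.1 completes the proof. ∎

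*Proof of Theorem 3.2.* Fix $R,\varepsilon>0$. We again verify (4.5). The potential is built inductively, so that each range of speeds pays for its influence on the Hamiltonian at lower speeds.

*Step 1. Choice of the potential.* Choose $\lambda>0$ and $\gamma\in(0,1)$ with $L/\lambda+\kappa\le\gamma^3$. Put $r_j=r_0\gamma^{-j}$, where $r_0>0$ is so small that
$$(R+2)Tr_1e^{\lambda T}\le\varepsilon/2. \tag{6.3}$$
For $j\ge1$, let $U_j$ be the compact set of $u\in U$ with $\|\dot u(t)\|\le r_{j+1}e^{\lambda t}$ for a.e. $t$. If $x,y\in D$ and $x-y\in U_j$, then $(A_\kappa)$ gives
$$\Delta H(t,x,y,s)\le(1+\|s\|)\gamma^3r_{j+1}e^{\lambda t}=(1+\|s\|)\gamma r_{j-1}e^{\lambda t}.$$

Define numbers $\zeta_1,M_1,\zeta_2,M_2,\dots$ successively. First put
$$\zeta_j=\frac1{1-\gamma}\Big(R+1+T\sum_{1\le i<j}M_i\Big). \tag{6.4}$$
Then use Lemma 4.1 to choose $M_j>0$ such that
$$\Delta H(t,x,y,s)\le(1+\|s\|)\gamma r_{j-1}e^{\lambda t}+\frac\varepsilon{2T}+M_j\|x-y-u\|_\infty \tag{6.5}$$
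for all $t\in[0,T]$, $s\in B(\zeta_j)$, $u\in U_j$ and $x,y\in D$.

Take a non-decreasing $C^1$ function $\zeta$ on $[0,\infty)$ that vanishes on $[0,r_0]$ and satisfies $\zeta(r_j)=\zeta_j$ for $j\ge1$. Put
$$\Psi(t,w)=\int_0^{\|w\|}\zeta(e^{-\lambda t}r)\,dr.$$

*Step 2. Estimate of the Hamiltonian.* Fix $J\ge1$ with $r_J\ge\ell$. Let $x,y\in D$ and $u\in U$, and put
$$d=\|x-y-u\|_\infty,\qquad v(t)=e^{-\lambda t}\|\dot u(t)\|,\qquad s(t)=\Psi_w(t,\dot u(t)).$$
Then $v\le r_J$, $\|s\|=\zeta(v)$ and $\langle s,\dot u\rangle=\zeta(v)\|\dot u\|$ almost everywhere.

Truncating $\dot u(t)$ radially at $r_{j+1}e^{\lambda t}$ produces a path $u_j\in U_j$ with
$$\|u-u_j\|_\infty\le\int_{\{v>r_{j+1}\}}\|\dot u\|\,d\xi.$$
For a given $t$, apply (6.5) to $u_j$, where $j\ge1$ is the least index with $v(t)\le r_j$. Either $v(t)>r_{j-1}$, or $j=1$ and $s(t)=0$. In both cases,
$$\Delta H(t,x,y,s(t))\le\gamma(1+\|s(t)\|)\|\dot u(t)\|+r_0e^{\lambda T}+\frac\varepsilon{2T}+\sum_{i=1}^JM_i\Big(d+\int_{\{v>r_{i+1}\}}\|\dot u\|\,d\xi\Big).$$

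*Step 3. Integration.* Put $M=T\sum_{i=1}^JM_i$. Since $\|u\|_\infty\le\int_0^T\|\dot u\|\,dt$, the left-hand side of (4.5) minus $R\|u\|_\infty$ is at least
$$\int_0^T\Big[(1-\gamma)\zeta(v(t))-R-1-T\sum_{i\ge1:\ r_{i+1}<v(t)}M_i\Big]\|\dot u(t)\|\,dt-Tr_0e^{\lambda T}-\frac\varepsilon2-Md.$$
If $r_j<v(t)\le r_{j+1}$ with $j\ge1$, the bracket is non-negative by (6.4). If $v(t)\le r_1$, the integrand is at least $-(R+1)r_1e^{\lambda T}$. By (6.3), the whole expression is at least $-\varepsilon-Md$. This proves (4.5), and Theorem 4.1 applies. ∎

*Proof of Theorem 3.3.* The numbers $g(2^j)^{-1/\theta}$, $j\ge0$, are summable. Hence so are
$$\gamma_k=\sum_{j\ge0}2^{-|k-j|}g(2^j)^{-1/\theta}.$$
Moreover, $\gamma_k\ge g(2^k)^{-1/\theta}$ and $1/2\le\gamma_{k+1}/\gamma_k\le2$.

Define $A>0$ by $A^\theta=64\cdot2^{|1-\theta|}C_N$. Choose $k_0$ with $A\sum_{k\ge k_0}\gamma_k<T/2$, and put
$$\tau_k=A\gamma_{k+k_0},\qquad\Lambda_k=2^{k_0+1}4^k,\qquad\rho_k=1/4.$$
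Then $c_k=2^{k+k_0}$. Choose indices $k_1<k_2<\dots$ with $\sum_{k>k_i}\tau_k\le4^{-i}T/2$ for $i\geq1$. Set $d_k=2$ at these indices and $d_k=1$ at all others. Then $\nu_k\to\infty$,
$$\sum_k\nu_k\tau_k<\frac T2+\sum_{i\ge1}2^i4^{-i}\frac T2=T,\qquad\nu_k\Lambda_k\tau_k\ge\Lambda_0\tau_0.$$
Thus (5.1) holds and Theorem 5.1 applies.

Let $t$ lie in the slot of a block of level $k$, and let $x,y\in Z$. For each child $I'$ of this block, $(N.2)$ gives
$$|r_{I'}(x)-r_{I'}(y)|\le\Lambda_{k+1}C_N\tau_{k+1}^{1-\theta}N_t(x-y).$$
There are at most two children, and $\Lambda_k-c_k\ge\Lambda_k/2$. By (5.4),
$$|f(t,x)-f(t,y)|\le64\,C_N\frac{\tau_{k+1}^{1-\theta}}{\tau_k}N_t(x-y)\le A^\theta\tau_k^{-\theta}N_t(x-y)\le g(c_k)N_t(x-y).$$
It remains to note that $g(c_k)(s_1-c_k)^+\le\|s\|g(\|s\|)$. ∎

*Proof of Theorem 3.4.* Take
$$d_k=2,\qquad\tau_k=8^{-k}T/2,\qquad\rho_k=\epsilon_k/3,\qquad\Lambda_k=4^k\prod_{j<k}(1-\epsilon_j)^2.$$
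The infinite product is positive and $\sum_k\nu_k\tau_k=2T/3$. So (5.1) holds and Theorem 5.1 applies.

Let $t$ lie in the slot of a block of level $k$. For each child $I'$ and each $z\in Z$, we have $|Y_{I'}(z)|\le\tau_{k+1}\|\dot z\|_{L^\infty(0,t)}$. Hence, by (5.4),
$$|f(t,x)-f(t,y)|\le\frac{2\Lambda_{k+1}\tau_{k+1}}{(1-\epsilon_k)^2\Lambda_k\tau_k}\|\dot x-\dot y\|_{L^\infty(0,t)}=\|\dot x-\dot y\|_{L^\infty(0,t)}.$$
Since $(s_1-c_k)^+\le\|s\|$, the theorem follows. ∎

*Proof of Theorem 3.5.* Take $\Lambda_k=2\cdot4^k$ and $\rho_k=1/4$. Choose the integers $d_k\ge2$ successively so large that
$$\omega(\delta)\ge\Lambda_k\delta\qquad\forall\delta\in(0,T/\nu_k],\ k\ge1. \tag{6.6}$$
Put $\tau_k=2^{-k-2}T/\nu_k$. Then (5.1) holds with $b_0=T/8$, so Theorem 5.1 applies. Also, $b_k\le T/(2\nu_k)\le a_k\le T/\nu_k$.

Let $z\in\mathrm{Lip}_1(t,x)$. On the part of a slot of level $j$ lying after $t$, the function $\varphi(\cdot,z)$ is $3\Lambda_j$-Lipschitz. Indeed, in (5.6) the term $Y_I$ is $2$-Lipschitz in time, $m_I$ is $1$-Lipschitz in time, and the maximized expression is $\Lambda_j$-Lipschitz in both $Y_I$ and $r$.

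Given $\delta\in(0,T-t]$, choose $k\ge0$ with $a_{k+1}<\delta\le a_k$. The interval $[t,t+\delta)$ is covered by slots of level at most $k$ and by at most $\delta/a_{k+1}+2\le3\delta/a_{k+1}$ blocks of level $k+1$. By (5.9) and continuity, the oscillation of $\varphi(\cdot,z)$ on the closure of each such block is at most $b_{k+1}\le a_{k+1}$. Therefore
$$|\varphi(t+\delta,z)-\varphi(t,x)|\le3\Lambda_k\delta+3\delta\le6\Lambda_k\delta.$$
For $k\ge1$, this is at most $6\omega(\delta)$ by (6.6). For $k=0$, it is at most $12\delta$. Finally, $\mu$ is Lipschitz and $\delta/\omega(\delta)$ is bounded on $(0,T]$. This proves (3.1). ∎

## References

[1] A. Beck, Uniqueness of flow solutions of differential equations, in: Recent Advances in Topological Dynamics, Lecture Notes in Math. 318, Springer, 1973.

[2] M.G. Crandall, H. Ishii, P.-L. Lions, Uniqueness of viscosity solutions of Hamilton–Jacobi equations revisited, J. Math. Soc. Japan 39 (1987) 581–596.

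[3] M.G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton–Jacobi equations, Trans. Amer. Math. Soc. 277 (1983) 1–42.

[4] M.I. Gomoyunov, Path-dependent Hamilton–Jacobi equations: Uniqueness results for viscosity solutions defined via families of compact sets, arXiv:2604.25305 (2026).

[5] M.I. Gomoyunov, Minimax solutions of path-dependent Hamilton–Jacobi equations under weakened assumptions with application to differential games, arXiv:2603.16168 (2026).

[6] M.I. Gomoyunov, A.R. Plaksin, Equivalence of minimax and viscosity solutions of path-dependent Hamilton–Jacobi equations, J. Funct. Anal. 285 (2023); arXiv:2204.09275.

[7] M.I. Gomoyunov, N.Yu. Lukoyanov, Minimax solutions of Hamilton–Jacobi equations in dynamic optimization problems for hereditary systems, Russian Math. Surveys 79 (2024) 229–324.

[8] M.I. Gomoyunov, N.Yu. Lukoyanov, A.R. Plaksin, Path-dependent Hamilton–Jacobi equations: The minimax solutions revised, Appl. Math. Optim. 84 (2021); arXiv:2010.06190.

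[9] G. Gripenberg, Unique solutions of some Volterra integral equations, Math. Scand. 48 (1981) 59–67.

[10] N.Yu. Lukoyanov, On viscosity solution of functional Hamilton–Jacobi type equations for hereditary systems, Proc. Steklov Inst. Math. 259, Suppl. 2 (2007) S190–S200.

[11] N.Yu. Lukoyanov, Minimax and viscosity solutions in optimization problems for hereditary systems, Proc. Steklov Inst. Math. 269, Suppl. 1 (2010) S214–S225.

[12] A. Misztela, On nonuniqueness of solutions of Hamilton–Jacobi–Bellman equations, arXiv:1505.06567.

[13] W. Mydlarczyk, A condition for finite blow-up time for a Volterra integral equation, J. Math. Anal. Appl. 181 (1994) 248–253.

[14] H.M. Soner, On the Hamilton–Jacobi–Bellman equations in Banach spaces, J. Optim. Theory Appl. 57 (1988) 429–437.

[15] H.V. Tran, Y. Yu, Pathological viscosity solutions of Hamilton–Jacobi equations, arXiv:2610.05736 (2026).

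[16] J. Zhou, Viscosity solutions to first order path-dependent HJB equations, arXiv:2004.02095 (2020).
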